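# The Cost of a Boundary in Learning Fourier Linear Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

On a non-periodic domain, a Fourier layer is run on a larger torus and its output is cropped. We determine how far the agnostic error bounds of Subedi and Tewari (2024) can be improved in this setting. On the full torus, the statistical error can be lowered to $1/n$, independently of the number of Fourier modes. We show that this fails after cropping to any smaller cube. With $n$ samples, $N^d$ grid points, frequency cutoff $K$ and smoothness $s>d/2$, the minimax excess risk is then of exact order

$$\frac{(\log n)^d}{n\log\log n}+\frac1{N^{s}}+\frac1{K^{s+1/2}}.$$

A curved boundary can cost a power of $n$. On a ball, the optimal statistical error is $n^{-1+\kappa+o(1)}$, where $\kappa=(d-3)_+/(4s+2d-4)$.

## 1 Introduction

Operator learning seeks to estimate a map between function spaces from examples, most often the solution map of a partial differential equation. A standard example sends the initial temperature in a region $\Omega$ to the temperature at a later time. Like most physical examples, it is posed on a region with a boundary.

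Subedi and Tewari (2024) proposed the linear layer of the Fourier Neural Operator (FNO) of Li et al. (2021) as a model problem for this subject. Working on the periodic torus, they bounded the excess risk of a least-squares estimator by a constant times

$$n^{-1/2}+N^{-s}+K^{-2s}.$$

These terms are the statistical, discretization and truncation errors. Their lower bound for the same estimator is $n^{-1}+N^{-2s}+K^{-2s}$. They emphasize that the statistical error depends on neither $K$ nor the dimension $d$. We ask what the best possible bounds are when the boundary is kept in the problem.

### 1.1 Fourier Layers on Bounded Domains

A Fourier linear operator multiplies each Fourier coefficient of its input by a trainable number. To use it on a region $\Omega$, one places $\Omega$ in a larger torus and extends the data, by zero padding or by smooth continuation. The loss is then computed only on $\Omega$ (Duruisseaux et al., 2025; Ganeshram et al., 2022).

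We model this with one change to the periodic problem: the loss is integrated over $\Omega$. The operators, the grid observations and the Sobolev-bounded data remain on the torus. The Fourier modes are not orthogonal on $\Omega$, so the problem no longer splits into one scalar regression per mode.

### 1.2 Our Contribution

We prove the following minimax rates. The first row is a benchmark that follows quickly from our arguments. The other two are the main results.

| Region of the loss | Statistical | Discretization | Truncation |
|---|---|---|---|
| Full torus | $1/n$ | $N^{-s}$ | $K^{-2s}$ |
| Cube of any side $a<1$ | $(\log n)^d/(n\log\log n)$ | $N^{-s}$ | $K^{-s-1/2}$ |
| Ball | $n^{-1+\kappa+o(1)}$ | $N^{-s}$ | $K^{-s-1/2}$ |

Thus $n^{-1/2}$ can always be improved, but the rate $1/n$ is unattainable on either cropped domain. On a ball, the shortfall is polynomial exactly when $d\ge4$. The truncation error, the one term known to be sharp on the torus, also becomes polynomially larger.

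We also find how the statistical error on the cube depends on $K$. For $2\le K\le\log n$, it has exact order $K^d/(n\log K)$. In this range, counting parameters overestimates the error only by a factor $\log K$. On the torus it overestimates by a factor $K^d$.

### 1.3 Related Works

The closest work is Subedi and Tewari (2024), from which we take the operator class, the agnostic formulation and the aliasing estimate. Rates for diagonal operators were obtained by de Hoop et al. (2023), and rates for convolutions on compact abelian groups by Magnani et al. (2025). Both use a well-specified model and a loss that decouples in a known basis. Zhang, Wang and Lu (2025) prove minimax rates for more general kernels in operators, given the spectral decay of the normal operator. Our bounds are uniform over data distributions, and the geometry of $\Omega$ determines the rate. We are not aware of earlier minimax bounds for the cropped layer.

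The ill-conditioning of Fourier series on a subinterval is well studied (Adcock et al., 2014), and Ganeshram et al. (2022) discuss its effect on FNO training. Leverage scores of scalar exponential sums are bounded by Chen et al. (2016), Avron et al. (2019) and Erdélyi et al. (2020). We borrow their use of Gram determinants and of translations of the interval. Our problem needs matrix-valued sums, with one row per training input. For a scalar sum, the quantity bounded in our Lemma 3 is trivially at most one.

Our leave-one-out argument follows Koren and Levy (2015), and our lower bounds use Assouad's hypercube method. The example on the ball translates wave packets with disjoint spectra in different directions. This idea comes from Fefferman's (1971) counterexample for the ball multiplier.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and fix an integer $s>d/2$. Unless stated otherwise, $\Omega$ is one of

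$$Q=[0,a]^d\quad(0<a<1),\qquad \mathsf B=\{|x|\le a\}\quad(0<a<1/2).$$

We write $\|\cdot\|_\Omega$ and $\langle\cdot,\cdot\rangle_\Omega$ for the norm and inner product of $L^2(\Omega)$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and $\preceq$ is the semidefinite order. Constants, including those in $\lesssim$ and $\asymp$, depend only on $a,d,s$, and on $\varepsilon$ where it appears.

### 2.2 Fourier Analysis and Sobolev Spaces

Let $\varphi_m(x)=e^{2\pi{\rm i}m\cdot x}$ and $\langle m\rangle=1+|m|_\infty$. Let $P_{\le K}$ and $P_{>K}$ project onto the modes with $|m|_\infty\le K$ and $|m|_\infty>K$. We use the standard Sobolev norm

$$\|u\|_{H^s}^2=\sum_{m\in\mathbb Z^d}\langle m\rangle^{2s}|\hat u(m)|^2.$$

Subedi and Tewari also include mixed derivatives of order up to $s$ in each variable. Up to constants, their norm lies between those of $H^s$ and $H^{ds}$. Our upper bounds therefore hold for it unchanged, and our lower bounds hold with $ds$ in place of $s$.

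Let $b_{\ell,\delta}$ be the $\ell$-fold convolution of the uniform density on $[0,\delta/\ell]$. It is a probability density on $[0,\delta]$, and

$$|\hat b_{\ell,\delta}(\omega)|\le\min\{1,(\ell/(\pi\delta|\omega|))^\ell\}.\tag{1}$$

The Fourier transform of the ball of radius $\varrho$ is $(\varrho/|m|)^{d/2}J_{d/2}(2\pi\varrho|m|)$. Every derivative of the Bessel function $J_{d/2}(t)$ is $O(t^{-1/2})$ at infinity. Hence, for each fixed $j\ge0$,

$$\Big|\partial_\varrho^j\int_{|x|\le\varrho}\varphi_{-m}\Big|\lesssim\langle m\rangle^{j-(d+1)/2}\qquad(a/2\le\varrho\le a).\tag{2}$$

By (2) for the ball, and by the product formula for the cube,

$$\|P_{>K}1_\Omega\|_{L^2}^2\lesssim1/K.\tag{3}$$

## 3 Learning Cropped Fourier Linear Operators

For a complex sequence $\lambda$, let $T_\lambda v=\sum_m\lambda_m\hat v(m)\varphi_m$. Define

$$\mathcal T=\{T_\lambda:|\lambda|_{\ell^\infty}\le1\},\qquad\mathcal T_K=\{TP_{\le K}:T\in\mathcal T\}.$$

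### 3.1 Problem Setting and Error Types

Let $\mathcal P$ consist of all distributions of real-valued pairs $(v,w)$ with $\|v\|_{H^s},\|w\|_{H^s}\le1$ almost surely. Other bounds on $\lambda$, $v$ and $w$ change only the constants. For $\mu\in\mathcal P$ and a rule $\widehat T$ trained on $n$ independent samples, put

$$r(T)=\mathbb E_\mu\|Tv-w\|_\Omega^2,\qquad\mathcal E_n(\widehat T,\mathcal T,\mu)=\mathbb E\,r(\widehat T)-\inf_{T\in\mathcal T}r(T).$$

The minimax error is

$$\mathcal M_\Omega(n,N,K)=\inf_{\widehat T}\sup_{\mu\in\mathcal P}\mathcal E_n(\widehat T,\mathcal T,\mu).$$

The infimum is over possibly randomized rules that see the samples on the uniform grid of $N^d$ points and return an element of $\mathcal T_K$. We allow $N=\infty$, meaning exact observations, and $K=\infty$, meaning no truncation. Throughout, $n\ge8$.

### 3.2 A Penalized Least-Squares Estimator

Let ${\rm DFT}(u)(m)$ be the average of $u\varphi_{-m}$ over the grid. Put

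$$u^N=\sum_{|m|_\infty<N/2}{\rm DFT}(u)(m)\varphi_m,\qquad u^\infty=u.$$

With $K'=\min\{K,n\}$, the estimator $\widehat T_K^N$ minimizes

$$\sum_{i=1}^n\|T_\lambda v_i^N-w_i^N\|_\Omega^2+\rho\sum_m\langle m\rangle^{-d}|\lambda_m|^2\quad\text{over }T_\lambda\in\mathcal T_{K'}.\tag{4}$$

This is a finite convex problem whose coefficients are computed from the grid values. We take $\rho=1/n$ on the cube and $\rho=n^\kappa$ on the ball, where

$$\kappa=\frac{d-3}{4s+2d-4}\ \text{ for }d\ge4,\qquad\kappa=0\ \text{ for }d\le3.$$

### 3.3 Error Bounds

**Theorem 1 (Upper Bound).** *For every $\mu\in\mathcal P$ and $\varepsilon>0$,*

$$\mathcal E_n(\widehat T_K^N,\mathcal T,\mu)\lesssim\frac1{N^s}+\frac1{K^{s+1/2}}+\begin{cases}\dfrac{(\log n)^d}{n\log\log n}&\text{if }\Omega=Q,\\[2mm] n^{-1+\kappa+\varepsilon}&\text{if }\Omega=\mathsf B.\end{cases}$$

**Proof Technique for Upper Bound.** Appendix B reduces the statistical error to an extremal problem. Suppose a matrix-valued trigonometric polynomial $F$ has rank-one coefficients, of total norm at most $e^L$, and satisfies $\int_\Omega F^*F\preceq I$. How large can $\|\int_\Omega F\|_{\rm HS}^2$ be?

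On the torus it is at most one, because the integral is a single coefficient. On the cube we prove the bound $L^d/\log L$. The main tool is that the log-determinant of a Gram matrix of exponentials is concave in the length of the interval. On the ball, we apply the same tool along the inward normals.

The next result, proved in Appendix C, shows that no rule does substantially better.

**Theorem 2 (Lower Bound).** *On both the cube and the ball,*

$$\mathcal M_\Omega(n,N,K)\gtrsim\frac{(\log n)^d}{n\log\log n}+\frac1{N^s}+\frac1{K^{s+1/2}}.$$

*If $d\ge4$, then also*

$$\mathcal M_{\mathsf B}(n,N,K)\gtrsim\frac{n^{-1+\kappa}}{\log n}.$$

**Proof Technique for Lower Bound.** After cropping, a periodic kernel can equal a polynomial at every point that affects the output. If the inputs are derivatives of a bump function, they read off the coefficients of this polynomial. Many independent parameters then contribute to the mean of the output, where the noise can have constant size.

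On the ball, the outputs are thin plates tangent to the boundary. Sliding such a plate in any tangential direction takes it out of the ball. Interference between different inputs is therefore cropped away, and polynomially many parameters must be learned separately.

Our last result isolates the statistical error by comparing with the truncated class.

**Theorem 3 (Dependence on the Number of Modes).** *Let $\Omega=Q$, $2\le K\le n$ and $L=\min\{K,\log n\}$. With exact observations,*

$$\inf_{\widehat T}\sup_{\mu\in\mathcal P}\mathcal E_n(\widehat T,\mathcal T_K,\mu)\asymp\frac{L^d}{n\log L}.$$

*The estimator $\widehat T_K^\infty$ attains this rate. The lower bound holds even for rules that return arbitrary nonlinear predictors, and even if $v$ and $w$ vanish outside $Q$.*

**Remark.** For $\Omega=\mathbb T^d$, Appendix B with $\rho=1/n$ gives $1/n+N^{-s}+K^{-2s}$. Indeed, the extremal quantity is at most one, and the factor $K^{-1/2}$ in Lemma 1 becomes $K^{-s}$. The lower bounds $N^{-s}$ and $1/n$ in Sections C.1 and C.2 also apply to the torus. The pair $v=w=cK^{-s}\cos(2\pi(K+1)x_1)$ gives $K^{-2s}$. This proves the first row of the table.

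## 4 Discussion and Future Work

On the torus, each Fourier coefficient of the output involves only one parameter, so smoothness of the outputs makes the estimation errors summable. Cropping removes this structure, and the resulting cost depends on the shape of the boundary.

Three questions remain. First, on the ball we determine the exponent but not the logarithmic factors. Second, the polynomial lower bound concerns rules that return a Fourier linear operator, as in the original problem. We do not know the exponent for unrestricted predictors. Third, our constants depend on $a$. It would be useful to describe the transition to the periodic rates as the padding width $1-a$ tends to zero.

## References

- B. Adcock, D. Huybrechs and J. Martín-Vaquero (2014). On the numerical stability of Fourier extensions. *Found. Comput. Math.* 14.
- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh (2019). A universal sampling method for reconstructing signals with simple Fourier transforms. arXiv:1812.08723.
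- X. Chen, D. Kane, E. Price and Z. Song (2016). Fourier-sparse interpolation without a frequency gap. arXiv:1609.01361.
- M. de Hoop, N. Kovachki, N. Nelsen and A. Stuart (2023). Convergence rates for learning linear operators from noisy data. arXiv:2108.12515.
- V. Duruisseaux et al. (2025). Fourier neural operators explained: a practical perspective. arXiv:2512.01421.
- T. Erdélyi, C. Musco and C. Musco (2020). Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340.
- C. Fefferman (1971). The multiplier problem for the ball. *Ann. of Math.* 94.
- A. Ganeshram et al. (2022, revised). FC-PINO: high-precision physics-informed neural operators via Fourier continuation. arXiv:2211.15960.
- T. Koren and K. Levy (2015). Fast rates for exp-concave empirical risk minimization. *NeurIPS*.
- Z. Li et al. (2021). Fourier neural operator for parametric partial differential equations. *ICLR*.
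- E. Magnani, E. De Vito, P. Hennig and L. Rosasco (2025). Learning convolution operators on compact abelian groups. arXiv:2501.05279.
- F. Nazarov (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5.
- U. Subedi and A. Tewari (2024). Controlling statistical, discretization, and truncation errors in learning Fourier linear operators. arXiv:2408.09004.
- S. Zhang, X. Wang and F. Lu (2025). Minimax rates for learning kernels in operators. arXiv:2502.20368.

## Appendix A: Technical Lemmas

**Lemma 1.** *If $\|u\|_{H^s}\le1$, then*

$$\|u-u^N\|_{L^2}\lesssim N^{-s},\qquad\|u^N\|_{H^s}\lesssim1,\qquad\|P_{>K}(1_\Omega u)\|_{L^2}\lesssim K^{-1/2}.$$

*Proof.* For $|m|_\infty<N/2$, we have

$${\rm DFT}(u)(m)-\hat u(m)=\sum_{l\ne0}\hat u(m+lN),\qquad\langle m+lN\rangle\ge N|l|_\infty/2.$$

The frequencies $m+lN$ are distinct and $2s>d$. Cauchy–Schwarz therefore bounds the sum over $m$ of the squared errors by $CN^{-2s}$. Together with the Sobolev tail bound, this gives the first two claims.

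For the third, split $u$ at frequency $K/2$. The high part contributes $O(K^{-s})$. The low part contributes at most $|\hat u|_{\ell^1}\|P_{>K/2}1_\Omega\|_{L^2}$, which is $O(K^{-1/2})$ by (3). ∎

The next lemma is the main tool. Its constants do not depend on the sizes of the matrices.

**Lemma 2.** *Let $f(t)=\sum_{j=1}^kc_je^{2\pi{\rm i}\omega_jt}$, where the $\omega_j$ are real and the matrices $c_j$ have rank at most one. Suppose that $L\ge2$, $t_0\in[a/2,1]$, and*

$$\sum_j\|c_j\|\le e^L,\qquad\int_0^{t_0}f^*f\preceq I.$$

*(i) For $t\in[0,t_0]$, we have $\|f(t)\|_{\rm HS}^2\lesssim kL$.*

*(ii) Suppose also that the $\omega_j$ are integers, each occurring at most $q$ times. Let $g:\mathbb R\to[0,1]$ be supported in $[0,t_0]$, with total variation at most $4$. Then, for $0<h\le1/2$,*

$$\Big\|\int gf\Big\|_{\rm HS}^2\lesssim\frac{\|g\|_{L^2}^2}{\log L}\Big(\frac qh+kLh\Big)+khL^{1/8}.$$

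*Proof.* We first pass to an orthonormal system. Write $c_j=x_jy_j^*$ with $|x_j|^2=e^L\|c_j\|$ and $|y_j|^2=e^{-L}\|c_j\|$. Let $X$ have columns $x_j$, let $R$ have rows $y_j^*$, and let $Z={\rm diag}(\omega_j)$. Then $f(t)=Xe^{2\pi{\rm i}Zt}R$, with $\|X\|\le e^L$ and $\|R\|\le1$. For an interval $J$, define

$$\Psi(t)=\begin{pmatrix}X\\I_k\end{pmatrix}e^{2\pi{\rm i}Zt},\qquad W_J=\int_J\Psi^*\Psi.$$

Put $W=W_{[0,t_0]}$ and $U=\Psi W^{-1/2}$. The $k$ columns of $U$ are orthonormal in $L^2[0,t_0]$. The function $f$ is the upper block of $UW^{1/2}R$, and

$$R^*WR=\int_0^{t_0}f^*f+t_0R^*R\preceq2I.$$

It therefore suffices to prove both bounds for $U$.

*Part (i).* Translating $J$ conjugates $W_J$ by a unitary matrix. Hence $\log\det W_J=\Phi(|J|)$ for some function $\Phi$. Differentiating at either endpoint $t$ of $J$ gives

$$\Phi'(|J|)={\rm tr}\big(\Psi(t)W_J^{-1}\Psi(t)^*\big).\tag{5}$$

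Keeping $t$ fixed and enlarging $J$ shows that $\Phi'$ is nonincreasing. Since $|J|I\preceq W_J\preceq|J|(1+e^{2L})I$,

$$\Phi'(t_0/2)\le\frac4{t_0}\big(\Phi(t_0/2)-\Phi(t_0/4)\big)\lesssim kL.\tag{6}$$

Each $t\in[0,t_0]$ is an endpoint of an interval $J\subset[0,t_0]$ of length $t_0/2$. As $W_J\preceq W$, equations (5) and (6) prove (i).

*Part (ii).* Let $\tau(t)=h^{-1}(1-|t|/h)_+$, and let $\beta$ be the unit point mass at zero minus $(1-h^2)\tau$. Its Fourier transform is

$$\hat\beta(\omega)=1-(1-h^2)\Big(\frac{\sin\pi h\omega}{\pi h\omega}\Big)^2.$$

We have $h^2\le\hat\beta\le1$ and $\hat\beta(\omega)\gtrsim\min\{1,h^2\omega^2\}$. Also, $-\log\hat\beta(\omega)\lesssim(h\omega)^{-2}$ when $|h\omega|\ge1$. Summing over the integers gives

$$-\log\det\hat\beta(Z)\le-q\sum_{\omega\in\mathbb Z}\log\hat\beta(\omega)\lesssim q/h.$$

Define $S:L^2[-h,t_0+h]\to L^2[0,t_0]$ by $Su=(\beta*u)|_{[0,t_0]}$. Its adjoint extends a function by zero and convolves it with $\beta$. Thus $A=SS^*$ satisfies $h^4I\preceq A\preceq I$. We apply these operators entrywise to vector-valued and matrix-valued functions.

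The function $Y=\Psi\hat\beta(Z)^{-1}W^{-1/2}$ satisfies $SY=U$. Since $S^*A^{-1}S$ is an orthogonal projection,

$$\Gamma:=\int_0^{t_0}U^*(A^{-1}U)\preceq\int_{-h}^{t_0+h}Y^*Y.$$

Taking determinants and using (6), we obtain

$$\log\det\Gamma\le\Phi(t_0+2h)-\Phi(t_0)-2\log\det\hat\beta(Z)\lesssim kLh+q/h.\tag{7}$$

Multiply $U$ on the right by a unitary matrix so that $\Gamma$ is diagonal, and call the resulting columns $u_j$. Let $\Pi$ be the spectral projection of $A$ onto $[0,L^{-1/8}]$. Jensen's inequality for the spectral measure of each $u_j$ gives

$$\log\det\Gamma=\sum_j\log\langle A^{-1}u_j,u_j\rangle\ge\sum_j\langle(\log A^{-1})u_j,u_j\rangle\ge\frac{\log L}8\sum_j\|\Pi u_j\|_{L^2}^2.\tag{8}$$

The assumptions on $g$ imply $\|g-g(\cdot-t)\|_{L^2}^2\le4|t|$, so $\|\beta*g\|_{L^2}^2\lesssim h$. Consequently,

$$\|(I-\Pi)g\|_{L^2}^2\le L^{1/8}\langle Ag,g\rangle\lesssim L^{1/8}h.$$

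Finally, $|\int gu_j|\le\|g\|_{L^2}\|\Pi u_j\|_{L^2}+\|(I-\Pi)g\|_{L^2}$. Square this, sum over $j$, and use (7) and (8). ∎

Call a matrix-valued trigonometric polynomial $F=\sum_mc_m\varphi_m$ **$L$-admissible on $\Omega$** if

$${\rm rank}\,c_m\le1\ \text{ for all }m,\qquad\sum_m\|c_m\|\le e^L,\qquad\int_\Omega F^*F\preceq I.$$

Multiplication by any $\varphi_p$ preserves this property.

**Lemma 3.** *If $L\ge2$ and $F$ is $L$-admissible on $Q$, then*

$$\Big\|\int_QF\Big\|_{\rm HS}^2\lesssim\frac{L^d}{\log L}.$$

*Proof.* We may assume that $L$ is an integer.

*Step 1: decomposing the indicator.* For $j\ge1$, set $\delta_j=a2^{-j}$ and $b_j=b_{L,\delta_j}$. Let $\vartheta_j=b_{j+1}*b_{j+2}*\cdots$, a probability density on $[0,\delta_j]$. By (1),

$$|\hat\vartheta_j(\omega)|\le e^{-L}\quad\text{for }|\omega|\ge2L/\delta_j.\tag{9}$$

Define

$$g_1=1_{[0,a-\delta_1]},\qquad g_j=1_{[0,a-\delta_j]}-b_j*1_{[0,a-2\delta_j]}\quad(j\ge2).$$

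Each $g_j$ is supported in $[0,a-\delta_j]$ and takes values in $[0,1]$. Its total variation is at most $4$, and its integral is at most $2\delta_j$.

Since $\vartheta_{j-1}=b_j*\vartheta_j$, the sum $\sum_{j\le J}\vartheta_j*g_j$ telescopes to $\vartheta_J*1_{[0,a-\delta_J]}$. Hence $1_{[0,a]}=\sum_j\vartheta_j*g_j$, with absolute convergence in $L^1$. Taking tensor products gives $\int_QF=\sum_{\mathbf j\in\mathbb N^d}X_{\mathbf j}$, where

$$X_{\mathbf j}=\int F_{\mathbf j}(x)\prod_ig_{j_i}(x_i)\,dx,\qquad F_{\mathbf j}(x)=\int F(x+y)\prod_i\vartheta_{j_i}(y_i)\,dy.$$

*Step 2: reducing to one variable.* Fix $\mathbf j$. By symmetry, assume that $j_1$ is its largest entry. Put $\delta=\delta_{j_1}$ and $\sigma=\prod_{i\ge2}2\delta_{j_i}\le1$. On $Q_{\mathbf j}=\prod_i[0,a-\delta_{j_i}]$, Jensen's inequality gives $\int_{Q_{\mathbf j}}F_{\mathbf j}^*F_{\mathbf j}\preceq I$.

Let $\widetilde F$ keep only the modes of $F_{\mathbf j}$ with $|m_i|\le2L/\delta_{j_i}$ for every $i$. By (9), $\|\widetilde F-F_{\mathbf j}\|_{\rm HS}\le1$ pointwise. This replacement changes $X_{\mathbf j}$ by $O(\delta)$, and $\int_{Q_{\mathbf j}}\widetilde F^*\widetilde F\preceq4I$. Set

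$$f(t)=\frac1{2\sqrt\sigma}\int\widetilde F(t,x_2,\dots,x_d)\prod_{i\ge2}g_{j_i}(x_i)\,dx_2\cdots dx_d.$$

Cauchy–Schwarz gives $\int_0^{a-\delta}f^*f\preceq I$. Each retained mode contributes one term of rank at most one to $f$, and the norms of these terms sum to at most $e^L$. Lemma 2 thus applies with

$$q\asymp L^{d-1}/\sigma,\qquad k\lesssim qL/\delta.$$

*Step 3: summing the pieces.* Part (i) of Lemma 2, and part (ii) with $h=\sqrt\delta/L$, give

$$\Big\|\int g_{j_1}f\Big\|_{\rm HS}^2\lesssim q\min\Big\{\delta L^2,\ \frac{L\sqrt\delta}{\log L}+\frac{L^{1/8}}{\sqrt\delta}\Big\}.$$

Now

$$\min\{\delta L^2,L^{1/8}\delta^{-1/2}\}\le(\delta L^2)^{3/8}(L^{1/8}\delta^{-1/2})^{5/8}=\delta^{1/16}L^{53/64}.$$

It follows that

$$\|X_{\mathbf j}\|_{\rm HS}^2\lesssim\sigma q\,\frac{\delta^{1/16}L}{\log L}+\delta^2\lesssim2^{-\max_ij_i/16}\frac{L^d}{\log L}.$$

The square roots of these bounds are summable over $\mathbf j$. ∎

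For the ball we use a smoothed indicator. Fix a real $\eta\in C_c^\infty(1,2)$ with $\int\eta=1$ and $\int t^j\eta(t)\,dt=0$ for $1\le j\le s$. Put

$$\chi_\delta(x)=\int1[\,|x|\le a-\delta t\,]\,\eta(t)\,dt.$$

Let $\delta_0>0$ be a sufficiently small constant.

**Lemma 4.** *Fix $C,\varepsilon>0$. If $F$ is $(C\log n)$-admissible on $\mathsf B$, and $\delta=2^{-j}\delta_0\ge\delta_0/n$ for an integer $j\ge0$, then*

$$\Big\|\int\chi_\delta F\Big\|_{\rm HS}^2\lesssim_C n^\varepsilon\delta^{-(d-3)_+/2}.$$

*Proof.* Put $\varepsilon'=\varepsilon/(2d)$. The matrix $\int\chi_{\delta_0}F$ has operator norm $O(1)$. Since $\chi_{\delta_0}$ is smooth, the modes with $|m|>n^{\varepsilon'}$ contribute $O(1)$ to it in Hilbert–Schmidt norm. The other modes contribute a matrix of rank $O(n^{\varepsilon/2})$. Hence $\|\int\chi_{\delta_0}F\|_{\rm HS}^2\lesssim n^{\varepsilon/2}$.

There are $O(\log n)$ dyadic scales between $\delta_0/n$ and $\delta_0/2$. By telescoping, it suffices to prove at each such scale that

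$$\Big\|\int(\chi_\delta-\chi_{2\delta})F\Big\|_{\rm HS}^2\lesssim n^{\varepsilon/2}(\log n)\,\delta^{-(d-3)/2}.\tag{10}$$

The function $\chi_\delta-\chi_{2\delta}$ is a fixed smooth function of $(a-|x|)/\delta$, supported where this ratio lies in $[1,4]$. Choose $\zeta\in C_c^\infty(\mathbb R^d)$ whose integer translates sum to one, and put

$$\phi_z(x)=(\chi_\delta-\chi_{2\delta})(x)\,\zeta(x/\sqrt\delta-z),\qquad z\in\mathbb Z^d.$$

Only $O(\delta^{-(d-1)/2})$ of these pieces are nonzero, and we consider only those.

Let $\nu=z/|z|$, and write $x=a\nu+\delta y_1\nu+\sqrt\delta\,y'$ with $y'\perp\nu$. Then

$$\frac{a-|x|}\delta=-\frac{2ay_1+\delta y_1^2+|y'|^2}{a+|x|}.$$

As a function of $y$, the piece $\phi_z$ therefore has bounded support and bounded derivatives of each order, uniformly in $z$ and $\delta$. Writing $m'$ for the component of $m$ orthogonal to $\nu$, we get, for every $b$,

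$$|\hat\phi_z(m)|\lesssim_b\delta^{(d+1)/2}\big(1+\delta|m\cdot\nu|+\sqrt\delta\,|m'|\big)^{-b}.\tag{11}$$

The tubes $D_z={\rm supp}\,\phi_z-[0,a/2]\nu$ lie in $\mathsf B$. They have bounded overlap, because $x\in D_z$ forces $\sqrt\delta\,z$ to lie within $O(\sqrt\delta)$ of $ax/|x|$. Hence the matrices

$$W_z=\int_{D_z}F^*F+\delta^dI$$

satisfy $\|\sum_zW_z\|\lesssim1$. Define

$$f_z(t)=\int\phi_z(x)F(x-t\nu)\,dx\ W_z^{-1/2}.$$

We have $\|\phi_z\|_{L^1}\lesssim\delta^{(d+1)/2}$ and $\int|\phi_z(x+t\nu)|\,dt\lesssim\delta$ for every $x$. Cauchy–Schwarz gives

$$\Big\|\int_0^{a/2}f_z^*f_z\Big\|\lesssim\delta^{(d+3)/2}.$$

Discard the modes with $\delta|m\cdot\nu|+\sqrt\delta|m'|>n^{\varepsilon'}$. By (11) with $b$ large, this changes $f_z$ pointwise by $O(\delta^{(d+3)/4})$ in Hilbert–Schmidt norm. There remain $k\lesssim n^{\varepsilon/2}\delta^{-(d+1)/2}$ terms of rank at most one.

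After division by a suitable multiple of $\delta^{(d+3)/4}$, the remaining sum satisfies the hypotheses of Lemma 2(i) with $L=O(\log n)$. Thus

$$\|f_z(0)\|_{\rm HS}^2\lesssim\delta^{(d+3)/2}k\log n\lesssim\delta\,n^{\varepsilon/2}\log n.$$

The integral in (10) equals $\sum_zf_z(0)W_z^{1/2}$, which is a block row times a block column. Its squared Hilbert–Schmidt norm is at most $\|\sum_zW_z\|\sum_z\|f_z(0)\|_{\rm HS}^2$. This proves (10). ∎

## Appendix B: Proof of Upper Bounds (Theorems 1 and 3)

### B.1 Truncation and Discretization Errors

For $T\in\mathcal T$, put $y=TP_{>K'}v$ and $z=Tv-w$. Then $\|y\|_{L^2}\le(K')^{-s}$ and $\|z\|_{H^s}\le2$. Lemma 1 gives

$$r(TP_{\le K'})-r(T)=\mathbb E\big[\|y\|_\Omega^2-2\,{\rm Re}\langle y,P_{>K'}(1_\Omega z)\rangle_{L^2}\big]\lesssim(K')^{-s-1/2}.$$

The right side is at most $K^{-s-1/2}+1/n$.

By Lemma 1 again, replacing $(v,w)$ with $(v^N,w^N)$ changes the risk by $O(N^{-s})$, uniformly on $\mathcal T$. The Sobolev norms remain $O(1)$. It therefore remains to bound the excess risk relative to $\mathcal T_{K'}$ for exactly observed data with Sobolev norms $O(1)$. Call this excess risk $\mathcal E$.

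### B.2 Reduction of the Statistical Error

Draw $n+1$ samples and put $\ell_i(\lambda)=\|T_\lambda v_i-w_i\|_\Omega^2$. Let $G$ be the objective (4) formed from all $n+1$ samples. On the constraint set, let $\bar\lambda$ minimize $G$ and let $\lambda^i$ minimize $G-\ell_i$.

Let $V(x)$ be the matrix with entries $\hat v_i(m)\varphi_m(x)$, for $i\le n+1$ and $|m|_\infty\le K'$. Define

$$H=\int_\Omega V^*V+\rho\,{\rm diag}(\langle m\rangle^{-d}),\qquad F=VH^{-1/2}=\sum_mc_m\varphi_m.$$

Write $F_i$ for the $i$th row of $F$. Put $\Delta_i=H^{1/2}(\lambda^i-\bar\lambda)$ and $z_i=T_{\lambda^i}v_i-w_i$.

The quadratic part of $G$ is $\lambda^*H\lambda$. Optimality of $\bar\lambda$, optimality of $\lambda^i$, and convexity of $\ell_i$ give, in that order,

$$|\Delta_i|^2\le G(\lambda^i)-G(\bar\lambda)\le\ell_i(\lambda^i)-\ell_i(\bar\lambda)\le2|\Delta_i|\,\Big|\int_\Omega\bar z_iF_i\Big|.$$

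Since $\|z_i\|_{H^s}\lesssim1$, expanding $z_i$ in its Fourier series yields

$$\ell_i(\lambda^i)-\ell_i(\bar\lambda)\le4\Big|\int_\Omega\bar z_iF_i\Big|^2\lesssim\sum_{p\in\mathbb Z^d}\langle p\rangle^{-2s}\Big|\int_\Omega\varphi_{-p}F_i\Big|^2.$$

Each $\mathbb E\,\ell_i(\lambda^i)$ equals the expected risk of the estimator trained on $n$ samples. Moreover,

$$\mathbb E\sum_i\ell_i(\bar\lambda)\le\mathbb E\,G(\bar\lambda)\le(n+1)\inf_{\mathcal T_{K'}}r+C\rho\log n.$$

Summing over $i$, we conclude that

$$n\mathcal E\lesssim\rho\log n+\mathbb E\sum_p\langle p\rangle^{-2s}\Big\|\int_\Omega\varphi_{-p}F\Big\|_{\rm HS}^2.\tag{12}$$

By construction, each $c_m$ has rank at most one and $\int_\Omega F^*F\preceq I$. Since $H^{-1}\preceq\rho^{-1}{\rm diag}(\langle m\rangle^d)$, any scalars $\alpha_m$ satisfy

$$\Big\|\sum_m\alpha_mc_m\Big\|_{\rm HS}^2\le\frac1\rho\sum_{i,m}\langle m\rangle^d|\alpha_m|^2|\hat v_i(m)|^2.\tag{13}$$

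In particular $\|c_m\|\lesssim n$, because $\rho\ge1/n$ and $2s>d$. There are at most $(2n+1)^d$ modes, so $F$ is $(C\log n)$-admissible.

### B.3 Statistical Error on the Cube

Apply Lemma 3 to each term of (12). This gives $n\mathcal E\lesssim(\log n)^d/\log\log n$, and proves Theorem 1 for the cube.

For Theorem 3, we use the Turán–Nazarov inequality (Nazarov, 1993). It states that a trigonometric polynomial $f$ with $k$ terms satisfies

$$\sum_m|\hat f(m)|\le(C/|E|)^{k-1}\sup_E|f|$$

for every $E\subset\mathbb T$ of positive measure. Take $E$ to be the part of $[0,a]$ where $|f|^2$ is at most twice its average over $[0,a]$. Then $|E|\ge a/2$, so polynomials of degree $K$ satisfy $\|f\|_{L^2(\mathbb T)}\le e^{CK}\|f\|_{L^2[0,a]}$.

Apply this one variable at a time to $y^*Fz$, for unit vectors $y$ and $z$. It gives $\|c_m\|\le e^{CdK}$. Hence $F$ is also $O(K)$-admissible. Lemma 3 and (12) now give $n\mathcal E\lesssim L^d/\log L$ with $L=\min\{K,\log n\}$.

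### B.4 Statistical Error on the Ball

In (12), write $1_{\mathsf B}=\chi_\delta+g$. Lemma 4 controls the contribution of $\chi_\delta$. For $g$, we use (2), Taylor's formula in the radius, and the vanishing moments of $\eta$. They give

$$|\hat g(l)|\lesssim\langle l\rangle^{-(d+1)/2}\min\{1,(\delta\langle l\rangle)^{s+1}\}.$$

Consequently,

$$\sum_l\langle l\rangle^{-2s}|\hat g(l)|^2+\sup_l\,\langle l\rangle^{d-2s}|\hat g(l)|^2\lesssim\delta^{2s+1}.\tag{14}$$

If $l=p-m$, then at least one of $\langle p\rangle$ and $\langle m\rangle$ is at least $\langle l\rangle/2$. Therefore

$$\langle m\rangle^{d-2s}\langle p\rangle^{-2s}\lesssim\langle l\rangle^{-2s}+\langle l\rangle^{d-2s}\langle p\rangle^{-2s}.$$

Combining this with (13) and (14) gives

$$\sum_p\langle p\rangle^{-2s}\Big\|\int g\varphi_{-p}F\Big\|_{\rm HS}^2\lesssim\frac n\rho\sup_m\,\langle m\rangle^{d-2s}\sum_p\langle p\rangle^{-2s}|\hat g(p-m)|^2\lesssim\frac{n\delta^{2s+1}}\rho.$$

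Altogether,

$$n\mathcal E\lesssim\rho\log n+n^\varepsilon\delta^{-(d-3)_+/2}+n\delta^{2s+1}/\rho.$$

Choose a scale allowed by Lemma 4, with $\delta\asymp n^{-1/(2s+d-2)}$ if $d\ge4$ and $\delta\asymp1/n$ otherwise. With $\rho=n^\kappa$, every term is $O(n^{\kappa+\varepsilon})$. This completes the proof of Theorem 1. ∎

## Appendix C: Proof of Lower Bounds (Theorems 2 and 3)

It suffices to establish each term separately.

### C.1 Discretization and Truncation Errors

For the discretization error, consider the two point masses given by

$$v_\pm=\pm cN^{-s}(1-\cos2\pi Nx_1),\qquad w=1.$$

They belong to $\mathcal P$ for small $c$, and they have the same grid values. Every linear $T$ satisfies $r_+(T)+r_-(T)\ge2|\Omega|$.

The integral $\int_\Omega(1-\cos2\pi Nx_1)\,dx$ is positive for every $N$ and tends to $|\Omega|$. It is therefore bounded below by a positive constant. For small $c$, it follows that $r_\pm(\pm I)\le|\Omega|-c'N^{-s}$. Thus every rule has excess risk at least $c'N^{-s}$ under one of the two distributions.

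For the truncation error, note that for small $h>0$,

$$h\lesssim|\Omega\,\triangle\,(\Omega+he_1)|=4\sum_m\sin^2(\pi hm_1)\,|\hat1_\Omega(m)|^2.$$

By (3) on dyadic shells, the modes with $|m|_\infty\le K$ contribute $O(h^2K)$. Those with $|m|_\infty>AK$ contribute $O(1/(AK))$. Take $h$ to be a small multiple of $1/K$, and then take the constant $A$ large. It follows that $u=P_{>K}P_{\le AK}1_\Omega$ satisfies $\|u\|_{L^2}^2\asymp1/K$.

Let $w=1$ and $v=tu$, where $t=cK^{1/2-s}\le1$. This pair defines a member of $\mathcal P$ for small $c$. Every operator in $\mathcal T_K$ annihilates $v$. Since $\int_\Omega u=\|u\|_{L^2}^2$, the excess risk is at least

$$r(0)-r(I)\ge(2t-t^2)\|u\|_{L^2}^2\gtrsim K^{-s-1/2}.$$

### C.2 A Family of Hard Distributions

Fix real functions $v_1,\dots,v_J,\chi$ in the unit ball of $H^s$. Fix $0<\gamma\le1/2$ with $n\gamma^2\le J$. Draw $\theta$ uniformly from $\{\pm1\}^J$. Under $\mu_\theta$, choose $j$ uniformly and set $(v,w)=(v_j,\xi\chi)$, where $\xi$ is a random sign with mean $\gamma\theta_j$.

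The gain of a predictor $T$ over the zero predictor is

$$\mathcal G_\theta(T)=r(0)-r(T)=\frac1J\sum_j\big(2\gamma\theta_j\,{\rm Re}\langle Tv_j,\chi\rangle_\Omega-\|Tv_j\|_\Omega^2\big)\le\gamma^2.$$

For any choice of $T_\theta$ in the comparison class, the worst-case excess risk of a rule $\widehat T$ is at least

$$\mathbb E\,\mathcal G_\theta(T_\theta)-\mathbb E\,\mathcal G_\theta(\widehat T).\tag{15}$$

**Lemma 5.** *Suppose every output of the rule satisfies*

$$|\langle\widehat Tv_j,\chi\rangle_\Omega|\le\sqrt\sigma\,\|\widehat Tv_j\|_\Omega+\sigma'\quad\text{for all }j.$$

*Then $\mathbb E\,\mathcal G_\theta(\widehat T)\le8\sigma n\gamma^4/J+\sigma'$. The hypothesis always holds with $\sigma=1$ and $\sigma'=0$.*

*Proof.* Let $Y_j$ be the sum of the sample signs observed at index $j$. Given the sampled indices and signs, the posterior mean of $\theta_j$ is $\bar\theta_j=\tanh(Y_j\,{\rm artanh}\,\gamma)$. Hence

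$$\mathbb E\,\bar\theta_j^2\le4\gamma^2\,\mathbb EY_j^2\le4\gamma^2\Big(\frac nJ+\frac{n^2\gamma^2}{J^2}\Big)\le\frac{8n\gamma^2}J.$$

In the expected gain, we may replace $\theta_j$ by $\bar\theta_j$. Maximizing over $\|\widehat Tv_j\|_\Omega$ then bounds the $j$th term by $\sigma\gamma^2\bar\theta_j^2+\sigma'$. ∎

For the rest of this section and the next, fix a smooth $\chi\ge0$ supported in $\Omega$, with $\|\chi\|_{H^s}=1$. Put $c_0=\int\chi\in(0,1]$.

Take $J=1$, $v_1=\chi$ and $T_\theta=\gamma\theta_1P_{\le0}$. Then $\mathcal G_\theta(T_\theta)\ge c_0^2\gamma^2$. With $\gamma^2=c_0^2/(16n)$, Lemma 5 and (15) give a lower bound of order $1/n$.

### C.3 The Logarithmic Lower Bound

Let $L=\min\{K,\log n\}$. By the last paragraph, we may assume that $L$ exceeds a large constant. Let $k=\lfloor cL\rfloor\ge2$, with $c$ a small constant.

Translate $\Omega$ and choose a constant $\delta>0$ so that two conditions hold. The cube $[0,\delta]^d$ lies in $\Omega$, and $\Omega-[0,\delta]^d$ lies in the interior of a unit cube $R$. This is possible because $\Omega$ has width less than one in each coordinate. Since $0\in R$, we have $R\subset[-1,1]^d$.

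**The index set.** Write $|\alpha|$ for the total degree of a multi-index. By the pigeonhole principle, there is $t\ge0$ such that

$$\mathcal A=\{\alpha\in\{0,\dots,k\}^d:\ t\le|\alpha|\le t+k/\log k\}$$

has $J\gtrsim k^d/\log k$ elements. For $\alpha\in\mathcal A$, using $k^j/j!\le e^k$,

$$k^{|\alpha|}\le e^kk^t,\qquad1/\alpha!\le e^{dk}k^{-t}.\tag{16}$$

**The inputs.** Let $\ell=(d+1)k+s+d$, let $M=\ell/\delta\asymp k$, and let $\phi(x)=\prod_ib_{\ell,\delta}(x_i)$. By (1), every $\alpha\in\mathcal A$ satisfies

$$|\widehat{\partial^\alpha\phi}(m)|\le(2\pi M)^{|\alpha|}\min\{1,(M/|m|_\infty)^{k+s+d}\}.$$

Put $v_\alpha=E^{-1}\partial^\alpha\phi$, where $E=e^{C_1k}k^t$. These functions are supported in $\Omega$. By (16), if $C_1$ is large enough, then

$$\|v_\alpha\|_{H^s}\le1,\qquad\|P_{>K}v_\alpha\|_{L^2}\le(M/K)^k\quad\text{for }K\ge M.$$

**The comparison operators.** Let

$$p_\theta(x)=\sum_{\beta\in\mathcal A}\theta_\beta\frac{x^\beta}{\beta!}.$$

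Let $S_\theta$ be convolution with the periodic function that equals $Ep_\theta$ on $R$. By (16), its Fourier multipliers are bounded by $E\sum_{\beta\in\mathcal A}1/\beta!\le e^{C_2k}$.

If $x\in\Omega$ and $y\in{\rm supp}\,\phi$, then $x-y$ lies in the interior of $R$. Integration by parts gives

$$S_\theta v_\alpha(x)=\int(\partial^\alpha p_\theta)(x-y)\,\phi(y)\,dy,\qquad\partial^\alpha p_\theta(x)=\sum_{\beta\in\mathcal A,\ \beta\ge\alpha}\theta_\beta\frac{x^{\beta-\alpha}}{(\beta-\alpha)!}.$$

Therefore, at every point of $\Omega$,

$$|S_\theta v_\alpha|\le e^d,\qquad\mathbb E_\theta[\theta_\alpha S_\theta v_\alpha]=1.\tag{17}$$

Since $k\le cK$, a small choice of $c$ ensures that $K\ge M$ and

$$\|S_\theta P_{>K}v_\alpha\|_{L^2}\le(e^{C_2}M/K)^k\le c_0/2.$$

Set $T_\theta=c_1\gamma S_\theta P_{\le K}$. For a small constant $c_1$, equation (17) gives

$$\mathbb E\,\mathcal G_\theta(T_\theta)\ge\big(c_1c_0-c_1^2(e^d+1)^2\big)\gamma^2=:c_2\gamma^2,\qquad0<c_2\le1.$$

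Choose $\gamma^2=c_2J/(16n)$. Since $J\le(k+1)^d$ and $k\le c\log n$, a small choice of $c$ also ensures that $\gamma\le1/2$ and $c_1\gamma e^{C_2k}\le1$. Thus $T_\theta\in\mathcal T_K$.

By Lemma 5, any rule has expected gain at most $c_2\gamma^2/2$, even if its predictor is nonlinear. By (15), its worst-case excess risk is at least

$$\frac{c_2\gamma^2}2\gtrsim\frac{L^d}{n\log L}.$$

This completes the proof of Theorem 3. Using the comparison class $\mathcal T_n\subset\mathcal T$ gives the first term in Theorem 2.

### C.4 The Polynomial Lower Bound on the Ball

Let $d\ge4$, let $\Omega=\mathsf B$ be centered at the origin, and take $\chi=1$. We may assume that $n$ is large. Put

$$\delta=n^{-1/(2s+d-2)}.$$

**A wave packet.** We need a real Schwartz function $\psi$ on $\mathbb R\times\mathbb R^{d-1}$ and a constant $R$ such that

$${\rm supp}\,\hat\psi\subset\{1\le|\omega_1|\le2,\ |\omega'|\le R\},\qquad\int_{2ay_1+|y'|^2\le0}\psi>0.\tag{18}$$

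Take $\psi(y)=\psi_1'(y_1)R^{d-1}\psi_2(Ry')$, with $\psi_1$ and $\psi_2$ real Schwartz functions. Let $\psi_1$ have spectrum in $\{1\le|\omega_1|\le2\}$ and $\psi_1(0)=1$. Let $\psi_2$ have spectrum in the unit ball and integral one. The integral in (18) equals

$$\int\psi_1\big(-|y'|^2/(2a)\big)R^{d-1}\psi_2(Ry')\,dy'.$$

This tends to one as $R\to\infty$, so a large constant $R$ works.

Choose a $4R\sqrt\delta$-separated set $\mathcal N$ of unit vectors with first coordinate at least $1/2$, such that $|\mathcal N|\asymp\delta^{-(d-1)/2}$. For each $\nu\in\mathcal N$, fix a linear isometry $O_\nu:\mathbb R^{d-1}\to\nu^\perp$ and put

$$\psi_\nu(x)=\psi\big(x\cdot\nu/\delta,\ O_\nu^*x/\sqrt\delta\big).$$

Its Fourier transform is $O(\delta^{(d+1)/2})$ and is supported in

$$\Theta_\nu=\{\omega:\ 1\le\delta|\omega\cdot\nu|\le2,\ |O_\nu^*\omega|\le R/\sqrt\delta\}.$$

Each $\Theta_\nu$ contains $O(\delta^{-(d+1)/2})$ lattice points. Its elements make an angle at most $R\sqrt\delta$ with $\nu$ or $-\nu$, so these sets are disjoint.

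**The inputs.** Let

$$\mathcal J=\{j\in\mathbb Z^{d-1}:\sqrt\delta\,|j|\le(1-2a)/4\},\qquad J=|\mathcal J|\asymp\delta^{-(d-1)/2}.$$

Write ${\rm Per}$ for periodization over $\mathbb Z^d$. With $\tau=c\,\delta^{s-1/2}$, define

$$v_j=\tau\,{\rm Per}\sum_{\nu\in\mathcal N}\psi_\nu(\cdot-\sqrt\delta\,O_\nu j),\qquad j\in\mathcal J.$$

Since the spectra are disjoint,

$$\|v_j\|_{H^s}^2\lesssim\tau^2\delta^{-2s}|\mathcal N|\delta^{(d+1)/2}\lesssim c^2.$$

We fix $c$ so that $\|v_j\|_{H^s}\le1$.

**The comparison operators.** Let $S_\theta$ have multipliers

$$\lambda_m=\sum_{i\in\mathcal J}\theta_i\exp\big(-2\pi{\rm i}\,m\cdot(a\nu-\sqrt\delta\,O_\nu i)\big)\quad\text{for }m\in\Theta_\nu,$$

and $\lambda_m=0$ outside these sets. Each summand acts as a translation on $\psi_\nu$. Hence

$$S_\theta v_j=\tau\sum_{i\in\mathcal J}\theta_iu_{j-i},\qquad u_l={\rm Per}\sum_\nu\psi_\nu(\cdot-a\nu-\sqrt\delta\,O_\nu l).$$

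We claim that

$$\int_{\mathsf B}u_0\gtrsim\delta,\qquad\sum_{l\in\mathcal J-\mathcal J}\|u_l\|_{\mathsf B}^2\lesssim\delta.\tag{19}$$

First consider the periodization. For $x\in\mathsf B$, $l\in\mathcal J-\mathcal J$ and $z\in\mathbb Z^d\setminus\{0\}$,

$$|x+z-a\nu-\sqrt\delta\,O_\nu l|\ge|z|-(1+2a)/2\gtrsim|z|.$$

The terms with $z\ne0$ therefore contribute $O(\delta^b)$ for every $b$, and we may ignore them.

Write $x=a\nu+\delta y_1\nu+\sqrt\delta\,O_\nu y'$. The remaining term of $u_l$ associated with $\nu$ is $\psi(y_1,y'-l)$. In these coordinates the ball is $\{2ay_1+\delta y_1^2+|y'|^2\le0\}$, and the Jacobian is $\delta^{(d+1)/2}$. By (18) and dominated convergence,

$$\int_{\mathsf B}u_0\gtrsim|\mathcal N|\delta^{(d+1)/2}\asymp\delta.$$

For the second claim, we use the identity

$$-2ay_1=\frac{a^2-|x|^2}\delta+\frac{|x-a\nu|^2}\delta.$$

On $\mathsf B$, both terms on the right are nonnegative, and the second is at least $|y'|^2$. Each of them, and also $|l|$, is therefore $O(1+|y_1|+|y'-l|)$. The rapid decay of $\psi$ gives

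$$|\psi(y_1,y'-l)|\lesssim\Big(1+\frac{a^2-|x|^2}\delta\Big)^{-d}\Big(1+\frac{|x-a\nu|^2}\delta\Big)^{-d}(1+|l|)^{-d}.$$

The middle factor sums over $\nu$ to $O(1)$, because $\mathcal N$ is separated at scale $\sqrt\delta$. Squaring and integrating over $\mathsf B$ gives $O(\delta(1+|l|)^{-2d})$. Summing over $l$ proves (19).

Set $T_\theta=c_1\gamma S_\theta/\tau$. For a small constant $c_1$, equation (19) gives

$$\mathbb E\,\mathcal G_\theta(T_\theta)=2c_1\gamma^2\int_{\mathsf B}u_0-\frac{c_1^2\gamma^2}J\sum_{i,j\in\mathcal J}\|u_{j-i}\|_{\mathsf B}^2\ge c_2\gamma^2\delta.\tag{20}$$

Choose

$$\gamma^2=\frac{c_3J}{n\log n},$$

with $c_3$ a small constant. This meets the conditions of Section C.2.

At most $O(\delta^{-d})=O(n)$ multipliers are nonzero. By Hoeffding's inequality and a union bound, $\max_m|\lambda_m|^2\lesssim J\log n$ with probability at least $1-1/n$. On this event, the squared multipliers of $T_\theta$ are at most

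$$C\gamma^2J(\log n)/\tau^2\lesssim c_3\,\delta^{-(2s+d-2)}/n=c_3.$$

Thus $T_\theta\in\mathcal T$ on this event if $c_3$ is small. On its complement, replace $T_\theta$ by zero. Since $\mathcal G_\theta\le\gamma^2$, this lowers (20) by at most $\gamma^2/n=o(\gamma^2\delta)$.

**The gain of the learner.** Let $T\in\mathcal T$ and $f=Tv_j$. Then $\|f\|_{L^2}\le1$, and the spectrum of $f$ lies in $\{|m|_\infty\ge1/(\sqrt d\,\delta)\}$.

Put $\ell=\lceil2\log n\rceil$. Let $\phi$ be the convolution of the indicator of $\{|x|\le a-d\ell\delta\}$ with $\prod_ib_{\ell,\sqrt d\,\ell\delta}(x_i)$. Then $0\le\phi\le1_{\mathsf B}$, and $\phi=1$ on $\{|x|\le a-2d\ell\delta\}$. By (1) and Parseval's identity, $|\int\phi f|\le\pi^{-\ell}\le n^{-2}$. Therefore

$$\Big|\int_{\mathsf B}f\Big|\le\|1-\phi\|_{\mathsf B}\|f\|_{\mathsf B}+n^{-2}\le C\sqrt{\delta\log n}\,\|f\|_{\mathsf B}+n^{-2}.$$

Lemma 5 now bounds the expected gain of every $\mathcal T$-valued rule by $C'c_3\gamma^2\delta+n^{-2}$. For small $c_3$ and large $n$, this is at most $c_2\gamma^2\delta/2$. By (15) and (20),

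$$\mathcal M_{\mathsf B}(n,N,K)\gtrsim\gamma^2\delta\asymp\frac{\delta^{-(d-3)/2}}{n\log n}=\frac{n^{-1+\kappa}}{\log n}.$$

This completes the proof of Theorem 2. ∎
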